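\documentclass[reqno]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Md}{\mathbb{M}_d}
\newcommand{\ww}{\mathbf{W}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\fiberX}{\mathcal{F}_X}
\newcommand{\orbitx}{\mathcal{O}_X}
\newcommand{\orbitxG}{\mathcal{O}_{X,\mathbf{G}}}
\newcommand{\ent}{\mathcal{S}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\vp}{\varphi}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Sharp lower bounds for the entropy of the Deep Linear Network}
\author{Claude}
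\date{Autonomous unpublished manuscript}

\begin{abstract}
The entropy formula of Menon and Yu gives the volume of the balanced gauge orbit in a fiber of the Deep Linear Network (DLN). We determine how much smaller the other orbits in the fiber can be. At depth $N\geq 3$ the balanced orbit minimizes the entropy only if all singular values are equal. For real networks of width $d$, the supremum of the deficit is exactly $\frac12\binom d2\sum_{p=1}^{N-1}(\log 2-H(p/N))$, where $H$ is the binary entropy. It is approached by layers whose squared norms are proportional to reciprocal binomial coefficients. At infinite depth, an arbitrarily small change in the weights removes the whole interaction between singular values from the formula. The minimal renormalized entropy converges to $\frac{d-1}{2}\log|\det X|$, at the sharp rate $N^{-1/3}$. We also bound the entropy $S(X;\bfG)$ of the unbalanced varieties from below, uniformly in $\bfG$. The main tool is a determinant inequality for block Jacobi matrices with noncommuting blocks.
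\end{abstract}

\keywords{Deep linear network, Boltzmann entropy, orbit volume, Jacobi matrices}

\maketitle

\section{Overview}
The Deep Linear Network (DLN) represents a matrix $X$ as a product of $N$ matrices~\cite{ACH}. An orthogonal change of basis in a hidden layer alters neither $X$ nor the metric used for training. Thus the factorizations of $X$ are partitioned into compact gauge orbits. Exactly one of these orbits consists of balanced networks. Menon and Yu~\cite{MY} computed its volume and interpreted the logarithm as a Boltzmann entropy $S(X)$.

This paper asks how much of their formula survives without balancedness. There are two reasons to ask. First, Menon, Stromme and Vacher~\cite{MSV} have shown that the logarithm of the orbit volume is the implicit regularizer of Langevin dynamics with projected noise. When the noise is weaker along the orbits than across them, the additional drift points toward small orbits, and it is not confined to the balanced manifold. Since the $L^2$ regularizer is minimized exactly at balanced networks~\cite{LM}, one might expect the same of the entropy. Second, Menon and Yu defined an entropy $S(X;\bfG)$ for each value $\bfG$ of the conserved quantities, and left its evaluation open. One would like to know whether some choice of $\bfG$ makes it much smaller than $S(X)$.

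We prove a lower bound for the volume of every orbit and construct examples that show it to be sharp. Balanced networks minimize the entropy at depth two. At every greater depth they fail to do so, unless all singular values of $X$ are equal. We find the optimal constant in the comparison for every depth and width, the exact minimum for every $X$ at width two, and the limit of the minimum at infinite depth. We then give lower bounds for $S(X;\bfG)$ that do not depend on $\bfG$.

The computation in~\cite{MY} uses the alignment of singular vectors in a balanced network, which splits the metric into scalar Jacobi matrices with constant coefficients. A general network has no such splitting. We eliminate the layers one at a time and weight the resulting Schur complements so that each layer can be estimated in its own singular basis.

Section~\ref{sec:background} recalls earlier work and Section~\ref{sec:results} states the results. The proofs occupy Sections~\ref{sec:main}--\ref{sec:level}. Related work and the remaining questions are discussed in Section~\ref{sec:discussion}.

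\section{Background}
\label{sec:background}

\subsection{Notation}
The depth $N$ and the width $d$ are at least $2$. We write
\[
n=N-1,\qquad m=d(d-1)/2 .
\]
Our main interest is in real networks, but the complex case needs no extra work. Let $\F=\R$ or $\C$ and $\beta=\dim_\R\F$. The space $\Md$ of $d\times d$ matrices over $\F$ carries the inner product $\re\Tr(A^*B)$. The group $K$ is $O_d$ or $U_d$ accordingly. Its Lie algebra is $\kk$, and its volume as a submanifold of $\Md$ is $c_d$.

The matrix $X\in\Md$ is always invertible. Its singular values are $\sigma_1\geq\cdots\geq\sigma_d$, and
\[
\Sigma=\diag(\sigma_1,\ldots,\sigma_d),\qquad \Lambda=\Sigma^{1/N},\qquad \ell_{kl}=\log(\sigma_k/\sigma_l).
\]
We call $X$ {\em conformal\/} if $\sigma_1=\sigma_d$. Finally, $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$.

\subsection{The model}
A network is a point $\ww=(W_N,\ldots,W_1)$ of the Euclidean space $\Md^N$. The fiber over $X$ is $\fiberX=\{\ww : W_N\cdots W_1=X\}$. The group $GL_d(\F)^n$ acts freely and transitively on $\fiberX$ by $W_p\mapsto A_pW_pA_{p-1}^{-1}$, where $A_0=A_N=I$. The infinitesimal action is
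\begin{equation}
\label{eq:action}
(\bfa\cdot\ww)_p=a_pW_p-W_pa_{p-1},\qquad a_0=a_N=0 .
\end{equation}
The subgroup $K^n$ acts by isometries. We define the entropy of a network, and the minimal entropy of a fiber, by
\begin{equation}
\ent(\ww)=\log\vol(K^n\cdot\ww),\qquad S_{\min}(X)=\inf_{\ww\in\fiberX}\ent(\ww).
\end{equation}
Let $h(\ww)$ be the matrix of the quadratic form $\|\bfa\cdot\ww\|^2$ in an orthonormal basis of $\kk^n$. Since the action is free and isometric,
\begin{equation}
\label{eq:gram}
\ent(\ww)=n\log c_d+\tfrac12\log\det h(\ww).
\end{equation}

Gradient flow conserves the moment map $\mu(\ww)=(W_pW_p^*-W_{p+1}^*W_{p+1})_{p=1}^{n}$. For an $n$-tuple $\bfG$ of self-adjoint matrices we set, following~\cite{MY},
\begin{equation}
\orbitxG=\fiberX\cap\mu^{-1}(\bfG),\qquad S(X;\bfG)=\log\vol(\orbitxG).
\end{equation}
A network is {\em balanced\/} if $\mu(\ww)=\mathbf 0$. We write $\orbitx$ and $S(X)$ when $\bfG=\mathbf 0$.

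Multiplying $W_N$ on the left and $W_1$ on the right by elements of $K$ changes none of these volumes. We may therefore assume $X=\Sigma$ when convenient.

\subsection{Previous results}
The set $\orbitx$ is a single $K^n$ orbit~\cite{MY,LM}. When $X=\Sigma$ it is the orbit of the center $\bfC=(\Lambda,\ldots,\Lambda)$. Its volume was computed by Menon and Yu~\cite{MY} over $\R$, and by Contreras, Nahas and Kotwal~\cite{CNK} over $\C$ and the quaternions. We arrange their formula as
\begin{equation}
\label{eq:MY}
S(X)=S_0(X)+\frac\beta2\sum_{k<l}B_N(\ell_{kl}),\qquad B_N(\ell)=\log\frac{\sinh\ell}{N\sinh(\ell/N)},
\end{equation}
where $B_N(0)=0$ and
\begin{equation}
\label{eq:S0}
S_0(X)=n\log c_d+\frac{\dim K}{2}\left(\log N+\frac{2n}{Nd}\log|\det X|\right).
\end{equation}
Thus $S_0(X)$ is the entropy of the conformal matrix $|\det X|^{1/d}I$, and the sum in~\eqref{eq:MY} is the interaction between singular values.

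For $\F=\R$, subtracting $n\log c_d+\frac m2\log N$ and letting $N\to\infty$ gives the renormalized entropy of~\cite{MY},
\begin{equation}
\label{eq:Sinfty}
S_\infty(X)=\frac{d-1}{2}\log|\det X|+\frac12\sum_{k<l}\log\frac{\sinh\ell_{kl}}{\ell_{kl}} .
\end{equation}

\section{Statement of results}
\label{sec:results}

\subsection{Overview}
Theorem~\ref{thm:main} is the basic inequality. Theorem~\ref{thm:deficit} gives the optimal comparison with~\eqref{eq:MY} at fixed depth, uniformly in $X$. Theorem~\ref{thm:infinite} gives the comparison at fixed $X$ as $N\to\infty$. Theorem~\ref{thm:level} concerns $S(X;\bfG)$.

\subsection{The entropy inequality}
For $1\leq p\leq N$ let $\vp_p$ be the even function on $\R$ with $\vp_p(0)=0$ and
\begin{equation}
\label{eq:phi}
\vp_p'(u)=\frac{\sqrt{(1+nt^2)^2+4(p-1)(N-p)\,t^2(1-t^2)}-1}{Nt},\qquad t=\tanh u .
\end{equation}
It measures the cost of giving two singular values of the $p$-th layer the ratio $e^u$. The least cost of producing the ratio $e^\ell$ with the whole network is
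\begin{equation}
\label{eq:Phi}
\Phi_N(\ell)=\min\Big\{\sum_{p=1}^N\vp_p(u_p)\;:\;\sum_{p=1}^Nu_p=\ell\Big\}\geq 0 .
\end{equation}

\begin{theorem}
\label{thm:main}
Every $\ww\in\fiberX$ satisfies
\begin{equation}
\label{eq:main}
\ent(\ww)\geq S_0(X)+\frac\beta2\sum_{k<l}\Phi_N(\ell_{kl}).
\end{equation}
If $N=2$, or if $\F=\R$ and $d=2$, then equality is attained in every fiber.
\end{theorem}

\subsection{The optimal deficit}
Define
\begin{equation}
\Delta_N=\frac12\sum_{p=1}^{N-1}\left(\log2-H\Big(\frac pN\Big)\right).
\end{equation}
Then $\Delta_2=0$, $\Delta_3=\frac13\log\frac{32}{27}$, and $\Delta_N/N\to\frac12\log2-\frac14\approx0.0966$.

\begin{theorem}
\label{thm:deficit}
\leavevmode
\begin{enumerate}
\item[(a)] $S_{\min}(X)=S(X)$ if and only if $N=2$ or $X$ is conformal. In all other cases the balanced networks are not even critical points of $\ent$ on $\fiberX$.
\item[(b)] Every $\ww\in\fiberX$ satisfies
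\begin{equation}
\label{eq:deficit}
\ent(\ww)\geq S(X)-\beta\binom d2\Delta_N .
\end{equation}
\item[(c)] For $\F=\R$ the constant in~\eqref{eq:deficit} is optimal for every $N$ and $d$. It is approached as $\varepsilon\downarrow0$ by the networks
\begin{equation}
\label{eq:binomial}
W_p=\binom{N-1}{p-1}^{-1/2}\diag(\varepsilon,\varepsilon^2,\ldots,\varepsilon^d),\qquad 1\leq p\leq N .
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Infinite depth}
If $X$ is not conformal, then $S(X)-S_0(X)$ has a positive limit as $N\to\infty$. Unbalanced networks can remove all of it.

\begin{theorem}
\label{thm:infinite}
Fix a matrix $X$ that is not conformal, and let $N\to\infty$.
\begin{enumerate}
\item[(a)] There is a constant $C_X$ such that
\begin{equation}
\label{eq:rate}
\frac{\beta}{8}\sum_{k<l}(3\ell_{kl})^{4/3}-o(1)\;\leq\; N^{1/3}\big(S_{\min}(X)-S_0(X)\big)\;\leq\; C_X .
\end{equation}
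For $\F=\R$ and $d=2$ the middle term converges to $\frac18(3\ell_{12})^{4/3}$.
\item[(b)] There are networks $\ww\in\fiberX$ at Euclidean distance $O(1/\log N)$ from $\orbitx$ with $\ent(\ww)=S_0(X)+O(1/\log N)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\F=\R$, the renormalization that turns $S(X)$ into~\eqref{eq:Sinfty} turns $S_{\min}(X)$ into $\frac{d-1}2\log|\det X|$. By (b), the limit is the same if we minimize only over networks within a fixed positive distance of $\orbitx$. This distance is measured in $\Md^N$, with no normalization by the depth.
\end{remark}

\subsection{The unbalanced varieties}
The set $\orbitxG$ is in general not an orbit. It is, however, isotopic to one, and this yields lower bounds.

\begin{theorem}
\label{thm:level}
The following hold for every $X$ and every $\bfG$.
\begin{enumerate}
\item[(a)] If $\F=\C$, then $S(X;\bfG)\geq S_{\min}(X)$. In particular,
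\[
S(X;\bfG)\geq\max\big\{S_0(X),\;S(X)-d(d-1)\Delta_N\big\}.
\]
\item[(b)] If $\F=\R$ and $N=2$, then $S(X;\bfG)\geq S(X)$.
\item[(c)] If $\F=\R$ and $N\geq8(d-1)$, then $S(X;\bfG)\geq S_0(X)-\frac m2\log N$.
\end{enumerate}
\end{theorem}

\begin{remark}
Thus $\bfG=\mathbf 0$ minimizes $S(X;\bfG)$ at depth two, and at every depth when $\F=\C$ and $X$ is conformal. For fixed $X$ and large $N$, imbalance lowers $S(X;\bfG)$ by at most $O(1)$ over $\C$ and $O(\log N)$ over $\R$. We do not claim that these last two bounds are sharp.
\end{remark}

\subsection{Organization of proofs}
Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. The lower bounds in Theorems~\ref{thm:deficit} and~\ref{thm:infinite} then reduce to properties of the function $\Phi_N$. These are established in Sections~\ref{sec:deficit} and~\ref{sec:infinite}, together with the matching examples. Theorem~\ref{thm:level} is proved in Section~\ref{sec:level}.

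\section{Proof of the entropy inequality}
\label{sec:main}

\subsection{Overview}
The matrix $h(\ww)$ is block tridiagonal. We write $(\det h)^N$ as a product of $N$ factors, one for each layer, and bound each factor in terms of the singular values of that layer. To pass from the layers to $X$ we use Horn's inequality~\cite{Horn}: if $s_{p,1}\geq\cdots\geq s_{p,d}$ are the singular values of $W_p$, then
\begin{equation}
\label{eq:horn}
\prod_{k=1}^r\sigma_k\leq\prod_{k=1}^r\prod_{p=1}^Ns_{p,k},\qquad 1\leq r\leq d,
\end{equation}
with equality when $r=d$.

\subsection{Proof of Theorem~\ref{thm:main}}
We need four lemmas, whose proofs are deferred to Section~\ref{subsec:lemmas}.

Let $\{e_\alpha\}$ be the orthonormal basis of $\kk$ formed by the matrices $(E_{kl}-E_{lk})/\sqrt2$, $k<l$, and, when $\F=\C$, also $\sqrt{-1}(E_{kl}+E_{lk})/\sqrt2$ and $\sqrt{-1}E_{kk}$. Each $\alpha$ has a label $(k,l)$ with $k\leq l$. A label occurs $\beta$ times if $k<l$ and $\beta-1$ times if $k=l$.

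\begin{lemma}
\label{le:layer}
Let $W=U\diag(s_1,\ldots,s_d)V^*$ with $U,V\in K$ and $s_k>0$. For $\alpha$ with label $(k,l)$ set $\rho_\alpha=s_ks_l$ and $u_\alpha=\log(s_k/s_l)$. If $a=\sum y_\alpha Ue_\alpha U^*$ and $a'=\sum x_\alpha Ve_\alpha V^*$, then
\begin{equation}
\label{eq:layer}
\|aW-Wa'\|^2=\sum_\alpha\rho_\alpha\left((x_\alpha^2+y_\alpha^2)\cosh u_\alpha-2x_\alpha y_\alpha\right).
\end{equation}
\end{lemma}

\begin{lemma}
\label{le:pivots}
For every positive definite matrix $Z$ there are numbers $z_\alpha>0$ such that $\det Z=\prod z_\alpha$ and $\det(I+DZ)\geq\prod(1+D_\alpha z_\alpha)$ for all nonnegative diagonal matrices $D=\diag(D_\alpha)$.
\end{lemma}

\begin{lemma}
\label{le:scalar}
Let $t=\tanh u$, $\kappa_1=1$, and $\kappa_p=p^p/(p-1)^{p-1}$ for $p\geq 2$. Then
\begin{equation}
\label{eq:capacity}
(\cosh u)^n\,\inf_{z>0}\frac{(1+z)^p(1+t^2z)^{N-p}}{z^{p-1}}=\kappa_p\,e^{N\vp_p(u)},
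\end{equation}
and the infimum is attained when $p\geq2$. Further, the limits $b_p=\lim_{u\to\infty}(\vp_p(u)-\frac nNu)$ exist, and
\begin{equation}
\label{eq:bp}
\sum_{p=1}^Nb_p=-2\Delta_N-\log N .
\end{equation}
\end{lemma}

\begin{lemma}
\label{le:convex}
Let $i=p-1$, $j=N-p$, $u>0$ and $t=\tanh u$. Then $\eta=\vp_p'(u)$ is the positive root of
\begin{equation}
\label{eq:root}
\eta^2+\frac{2\eta}{Nt}=\frac{2n+4ij+(i-j)^2t^2}{N^2}.
\end{equation}
The function $\vp_p'$ increases strictly from $0$ to $n/N$ on $(0,\infty)$, and
\begin{equation}
\label{eq:slope}
\vp_p'(u)\leq\frac{nt}{1+nt}.
\end{equation}
\end{lemma}

By Lemma~\ref{le:convex}, each $\vp_p$ is strictly convex and coercive. Hence the minimum in~\eqref{eq:Phi} is attained, and $\Phi_N$ is even and convex. At the minimizer all the derivatives $\vp_p'(u_p)$ equal $\Phi_N'(\ell)$, so all the $u_p$ have the sign of $\ell$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
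For $1\leq p\leq N$ define a quadratic form on $\kk$ by
\[
T_p(a)=\min\Big\{\sum_{q=1}^p\|a_qW_q-W_qa_{q-1}\|^2\;:\;a_q\in\kk,\ a_0=0,\ a_p=a\Big\}.
\]
It is positive definite because the layers are invertible. Its determinant is the same in every orthonormal basis.

Fix $p\geq2$ and use the coordinates of Lemma~\ref{le:layer} for $W_p$, with the singular values in decreasing order. Set
\[
R=\diag(\rho_{p,\alpha}),\qquad M=\diag(\rho_{p,\alpha}\cosh u_{p,\alpha}),\qquad D=\diag(\tanh^2u_{p,\alpha}),
\]
and let $T$ be the matrix of $T_{p-1}$ in the coordinates $x_\alpha$. The form $T_{p-1}(a_{p-1})+\|a_pW_p-W_pa_{p-1}\|^2$ has the matrix
\begin{equation}
\label{eq:block}
\begin{pmatrix}T+M&-R\\-R&M\end{pmatrix}.
\end{equation}
If we eliminate $a_1,\ldots,a_n$ from $h$ in this order, the pivot for $a_{p-1}$ is $T+M$. Therefore
\[
\det h=\delta_2\cdots\delta_N,\qquad \delta_p:=\det(T+M).
\]
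The Schur complements of the two diagonal blocks in~\eqref{eq:block} are $T_p$ and $T+M-R^2M^{-1}=T+MD$. Hence
\[
\delta_p\det T_p=\det M\,\det(T+MD).
\]
Now put $Z=M^{1/2}T^{-1}M^{1/2}$. Then $\delta_p=\det T\det(I+Z)$, $\det(T+MD)=\det T\det(I+DZ)$ and $\det T=\det M/\det Z$. These identities give
\begin{equation}
\label{eq:step}
\begin{split}
\delta_p^N\,\frac{(\det T_p)^{N-p}}{(\det T_{p-1})^{N-p+1}}
&=(\det M)^n\,\frac{\det(I+Z)^p\det(I+DZ)^{N-p}}{(\det Z)^{p-1}}\\
&\geq\prod_\alpha\kappa_p\,\rho_{p,\alpha}^n\,e^{N\vp_p(u_{p,\alpha})}.
\end{split}
\end{equation}
For the inequality we applied Lemma~\ref{le:pivots} to both determinants in the numerator, with the same numbers $z_\alpha$, and then Lemma~\ref{le:scalar}. Since $N\vp_1=n\log\cosh$, the first layer satisfies
\[
(\det T_1)^{n}=\prod_\alpha\kappa_1\,\rho_{1,\alpha}^n\,e^{N\vp_1(u_{1,\alpha})}.
\]

Multiply these $N$ relations. The determinants of the $T_p$ cancel, leaving $(\det h)^N$ on the left. On the right, $\prod_p\kappa_p=N^N$ and $\prod_\alpha\rho_{p,\alpha}=|\det W_p|^{2\dim K/d}$. Thus~\eqref{eq:gram} and~\eqref{eq:S0} yield
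\begin{equation}
\label{eq:layers}
\ent(\ww)-S_0(X)\geq\frac12\sum_\alpha\sum_{p=1}^N\vp_p(u_{p,\alpha})\geq\frac\beta2\sum_{k<l}\Phi_N(\gamma_k-\gamma_l),
\end{equation}
where $\gamma_k=\sum_p\log s_{p,k}$. The last expression is a convex, permutation invariant function of $\gamma$. By~\eqref{eq:horn}, the vector $(\log\sigma_k)$ is majorized by $\gamma$, so it is a convex combination of permutations of $\gamma$. This proves~\eqref{eq:main}.

If $N=2$, then $\Phi_2(\ell)=\log\cosh(\ell/2)=B_2(\ell)$, and balanced networks attain equality. If $\F=\R$ and $d=2$, there is only one index $\alpha$. Let $(u_p)$ be the minimizer in~\eqref{eq:Phi} for $\ell=\ell_{12}$, and take
\[
W_p=\sqrt{\rho_p}\,\diag(e^{u_p/2},e^{-u_p/2}).
\]
Starting from $\rho_1=1$, choose $\rho_2,\ldots,\rho_N$ in turn so that the scalar $Z=\rho_p\cosh u_p/T_{p-1}$ attains the infimum in~\eqref{eq:capacity}. Multiplying all the $\rho_p$ by one constant does not change any $Z$, and we choose the constant so that $W_N\cdots W_1=\Sigma$. Equality then holds in~\eqref{eq:step} and~\eqref{eq:layers}, with $\gamma_k=\log\sigma_k$.
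\end{proof}

\subsection{Proofs of Lemmas}
\label{subsec:lemmas}

\begin{proof}[Proof of Lemma~\ref{le:layer}]
We may take $U=V=I$. The matrices $y_\alpha e_\alpha W-x_\alpha We_\alpha$ are mutually orthogonal, and their squared norms are
$\frac12(s_ly_\alpha-s_kx_\alpha)^2+\frac12(s_ky_\alpha-s_lx_\alpha)^2$. Now use $\frac12(s_k^2+s_l^2)=\rho_\alpha\cosh u_\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:pivots}]
This is the usual argument for Hadamard's inequality. Write $Z$ as the Gram matrix of vectors $v_1,v_2,\ldots$, and let $z_\alpha$ be the squared distance from $v_\alpha$ to the span of its predecessors. Then $\det Z=\prod z_\alpha$. Deleting predecessors cannot decrease a distance, so every principal minor satisfies $\det Z_J\geq\prod_{\alpha\in J}z_\alpha$. Substitute this in the expansion $\det(I+DZ)=\sum_J\det Z_J\prod_{\alpha\in J}D_\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:scalar}]
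For $p=1$ and $p=N$ the infimum equals $\kappa_p$ for all $t$, and $N\vp_p=n\log\cosh$. Suppose then that $i=p-1$ and $j=N-p$ are positive. For $t\in[0,1]$ the logarithm of the quotient in~\eqref{eq:capacity} is a coercive function of $\log z$ with positive second derivative. It has a unique minimizer $z$, which depends smoothly on $t$. At $t=0$ we have $z=i$, and the minimum of the quotient is $\kappa_p$.

Let $r=jt^2z/(1+t^2z)$. The minimizer satisfies $pz/(1+z)+r=i$, that is, $z=(i-r)/(1+r)$. Since also $t^2z=r/(j-r)$ and $i+j=n$, we find
\[
(1-t^2)r^2+(1+nt^2)r-ijt^2=0 .
\]
The logarithmic derivative in $u$ of the left side of~\eqref{eq:capacity} is $nt+2r(1-t^2)/t$. Solving the quadratic for $r\geq0$ shows that this is $N\vp_p'(u)$. This proves~\eqref{eq:capacity}.

For every $p$, as $t\to1$ the infimum tends to $\inf_z(1+z)^Nz^{1-p}=e^{NH((p-1)/N)}$. Hence
\[
b_p=H\Big(\frac{p-1}N\Big)-\frac nN\log2-\frac1N\log\kappa_p ,
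\]
and summing over $p$ gives~\eqref{eq:bp}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:convex}]
Compute $(Nt\eta+1)^2$ from~\eqref{eq:phi} and use $n^2-4ij=(i-j)^2$ to obtain~\eqref{eq:root}. Its left side is strictly increasing in $\eta$ and strictly decreasing in $t$, while its right side is nondecreasing in $t$. So $\eta$ increases strictly with $t$. The limits at $t=0$ and $t=1$ follow from~\eqref{eq:phi}.

The right side of~\eqref{eq:root} is at most $(2n+n^2)/N^2=1-N^{-2}$. At $\eta=nt/(1+nt)$ the left side equals
\[
1-\frac1{N^2}+\left(\frac1{1+nt}-\frac1N\right)^2 .
\]
This proves~\eqref{eq:slope}.
\end{proof}

\section{The optimal deficit}
\label{sec:deficit}

\subsection{Overview}
We first compare $\Phi_N$ with $B_N$, and then construct the examples. All our examples have positive diagonal layers. By Lemma~\ref{le:layer}, $h$ then splits into one $n\times n$ Jacobi matrix $h_\alpha$ for each $\alpha$, with quadratic form
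\begin{equation}
\label{eq:jacobi}
\sum_{p=1}^N\rho_p\left((x_{p-1}^2+x_p^2)\cosh u_p-2x_{p-1}x_p\right),\qquad x_0=x_N=0 .
\end{equation}
Here $\rho_p=\rho_{p,\alpha}$ and $u_p=u_{p,\alpha}$.

\subsection{Comparison with the entropy formula}

\begin{lemma}
\label{le:compare}
$\Phi_N(\ell)\geq B_N(\ell)-2\Delta_N$ for all $\ell\geq0$.
\end{lemma}

\begin{proof}
Since $\Phi_2=B_2$, we may assume $N\geq3$. Let $u_p\geq0$ be the minimizer in~\eqref{eq:Phi} and set
\[
x_p=e^{-2u_p},\qquad x=e^{-2\ell/N},\qquad P=1+x+\cdots+x^n .
\]
Then $x_1\cdots x_N=x^N$ and $B_N(\ell)=\frac nN\ell+\log(P/N)$. Write
\[
\vp_p(u_p)=\frac nNu_p+b_p+\epsilon_p,\qquad \epsilon_p=\int_{u_p}^\infty\left(\frac nN-\vp_p'(u)\right)du .
\]
By~\eqref{eq:bp}, it suffices to prove that $\sum_p\epsilon_p\geq\log P$.

For $p=1$ and $p=N$ we have $\epsilon_p=\frac nN\log(1+x_p)$. For the other layers, \eqref{eq:slope} and the substitution $\xi=e^{-2u}$ give
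\[
\epsilon_p\geq\frac nN\int_0^{x_p}\frac{d\xi}{N-(N-2)\xi}.
\]
Therefore $\sum_p\epsilon_p\geq\frac nNF$, where
\[
F=\log(1+x_1)+\log(1+x_N)-\frac1{N-2}\sum_{p=2}^{N-1}\log\left(1-\frac{N-2}Nx_p\right).
\]
The function $F$ is convex in the variables $\log x_p$. We bound it below by its tangent plane at the point
\[
x_1=x_N=w:=\frac{P-1}n,\qquad x_2=\cdots=x_{N-1}=v:=\frac{Nw}P .
\]
We have $1-\frac{N-2}Nv=(1+w)/P>0$. So at this point $F=\log((1+w)P)$, and every derivative $\partial F/\partial\log x_p$ equals $w/(1+w)$. Hence
\begin{equation}
\label{eq:tangent}
F\geq\log((1+w)P)+\frac w{1+w}\log\frac{x^N}{w^2v^{N-2}} .
\end{equation}

Let $\nu_q=(1+x+\cdots+x^q)/(q+1)$, which is the $q$-th moment of the uniform distribution on $[x,1]$. Then $w=x\nu_{n-1}$ and $v=w/\nu_n$, so
\[
\frac{x^N}{w^2v^{N-2}}=\frac{\nu_n^{\,n-1}}{\nu_{n-1}^{\,n+1}}\geq1 .
\]
The inequality holds because $\nu_{n-1}^{\,n}\leq\nu_n^{\,n-1}$ by Jensen's inequality, and $\nu_{n-1}\leq1$. Finally, $(1+w)^n\geq1+nw=P$. Thus~\eqref{eq:tangent} gives $F\geq\frac Nn\log P$, as required.
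\end{proof}

\subsection{Proof of Theorem~\ref{thm:deficit}}

\begin{proof}[Proof of (a)]
If $N=2$ or $X$ is conformal, the right side of~\eqref{eq:main} is $S(X)$. Otherwise take $X=\Sigma$ and deform the center $\bfC$ within $\fiberX$ as follows: multiply the first layer by $e^\tau$, and then multiply every layer by $e^{-\tau/N}$.

At $\tau=0$, the block $h_\alpha$ has diagonal entries $2\rho\cosh u$ and off-diagonal entries $-\rho$, where $\rho=(\sigma_k\sigma_l)^{1/N}$ and $u=\ell_{kl}/N$. A Jacobi matrix of this form and of size $q$ has determinant $\rho^q\sinh((q+1)u)/\sinh u$. The deformation adds $(e^{2\tau}-1)\rho\cosh u$ to the first diagonal entry and then multiplies the block by $e^{-2\tau/N}$. Hence
\[
\frac d{d\tau}\Big|_{\tau=0}\log\det h_\alpha=\frac{2\cosh u\,\sinh nu}{\sinh Nu}-\frac{2n}N=\frac{\sinh((N-2)u)}{\sinh Nu}-\frac{N-2}N .
\]
This is zero for $u=0$. For $u>0$ and $N\geq3$ it is negative, by the strict convexity of $\sinh$ on $(0,\infty)$. Since $X$ is not conformal, $\ent$ has a negative derivative along the deformation.
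\end{proof}

\begin{proof}[Proof of (b)]
Combine Theorem~\ref{thm:main}, Lemma~\ref{le:compare} and~\eqref{eq:MY}.
\end{proof}

\begin{proof}[Proof of (c)]
Let $g_p=\binom n{p-1}^{-1}$, and let $\bar g$ be the geometric mean of $g_1,\ldots,g_N$. By~\eqref{eq:jacobi}, the block with label $(k,l)$ for the network~\eqref{eq:binomial} is
\[
\varepsilon^{2k}\left(\diag\Big(\frac{g_p+g_{p+1}}2\Big)_{p=1}^n+O(\varepsilon)\right).
\]
Replacing every $g_p$ by $\bar g$ gives a balanced network with the same product $X$. Therefore
\[
\lim_{\varepsilon\downarrow0}\big(\ent(\ww)-S(X)\big)=\frac m2\sum_{p=1}^n\log\frac{g_p+g_{p+1}}{2\bar g}.
\]
Since $g_{p+1}/g_p=p/(N-p)$, we have $g_p+g_{p+1}=e^{H(p/N)}g_p^{1-p/N}g_{p+1}^{p/N}$. In the product over $p$, each of $g_1,\ldots,g_N$ occurs with total exponent $n/N$, which cancels $\bar g^{\,n}$. So the limit is $-m\Delta_N$.
\end{proof}

\section{The limit of infinite depth}
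\label{sec:infinite}

\subsection{Overview}
For small $u$, \eqref{eq:phi} gives $\vp_p(u)\approx\frac1{2N}(n+2(p-1)(N-p))u^2$. Unequal singular values are therefore much cheaper near the input and the output than in the middle of the network. The minimizer in~\eqref{eq:Phi} concentrates on $O(N^{1/3})$ layers at each end, and our examples imitate it. Implied constants in this section may depend on $X$.

\subsection{The boundary layer}

\begin{lemma}
\label{le:asymptotics}
For fixed $\ell>0$, $\lim_{N\to\infty}N^{1/3}\Phi_N(\ell)=\frac14(3\ell)^{4/3}$.
\end{lemma}

\begin{proof}
For $0<\eta<n/N$ let $u_p(\eta)$ solve $\vp_p'(u)=\eta$. The increasing function $L_N(\eta)=\sum_pu_p(\eta)$ is the inverse of $\Phi_N'$. Fix $\xi>0$, take $\eta=\xi N^{-1/3}$, and write $\tanh u_p(\eta)=\tau_pN^{-1/3}$. Equation~\eqref{eq:root} becomes
\begin{equation}
\label{eq:scaled}
\xi^2+\frac{2\xi}{N^{1/3}\tau_p}=A+B\tau_p^2,\qquad A=\frac{2n+4ij}{N^{4/3}},\quad B=\frac{(i-j)^2}{N^2}.
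\end{equation}
By symmetry it is enough to consider $i\leq j$. Then $4j\geq N$, so $A\geq iN^{-1/3}$.

If $i\geq2\xi^2N^{1/3}$, then $A-\xi^2\geq\frac12iN^{-1/3}$, and~\eqref{eq:scaled} gives $\tau_p\leq4\xi/i$. These layers contribute $O(N^{-1/3}\log N)$ to $L_N(\eta)$.

If $i<2\xi^2N^{1/3}$, then $A=4iN^{-1/3}+o(1)$ and $B=1+o(1)$, uniformly in $i$. By~\eqref{eq:scaled} we have $B\tau_p^2\geq\xi^2-A$. Moreover, either $\tau_p\leq N^{-1/6}$ or $B\tau_p^2\leq\xi^2-A+2\xi N^{-1/6}$. Hence $\tau_p=(\xi^2-4iN^{-1/3})_+^{1/2}+o(1)$, uniformly in $i$.

Summing over both ends of the network, we obtain
\[
L_N(\xi N^{-1/3})\longrightarrow2\int_0^{\xi^2/4}\sqrt{\xi^2-4y}\,dy=\frac{\xi^3}3 .
\]
By monotonicity, $N^{1/3}\Phi_N'(s)\to(3s)^{1/3}$ for every $s>0$, boundedly on $(0,\ell]$. Now integrate in $s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:infinite}}

\begin{proof}
The lower bound in~\eqref{eq:rate} and the limit for real networks of width two follow from Theorem~\ref{thm:main} and Lemma~\ref{le:asymptotics}. It remains to construct the examples. Take $X=\Sigma$ and
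\[
W_p=w_p\Sigma^{\theta_p},\qquad w_p>0,\quad\prod_pw_p=1,\qquad\theta_p\geq0,\quad\sum_p\theta_p=1 .
\]
In the block with label $(k,l)$ we have $\rho_p=w_p^2(\sigma_k\sigma_l)^{\theta_p}$ and $u_p=\theta_p\ell_{kl}$. Let $\bar\rho=(\sigma_k\sigma_l)^{1/N}$ be the geometric mean of the $\rho_p$. Split~\eqref{eq:jacobi} as $h_\alpha=h_0+V$, where $h_0$ and $V$ are the matrices of
\[
\sum_p\rho_p(x_p-x_{p-1})^2\qquad\text{and}\qquad\sum_p\rho_p(\cosh u_p-1)(x_{p-1}^2+x_p^2).
\]
The Cauchy--Binet formula gives $\det h_0=\bar\rho^N\sum_p\rho_p^{-1}$. The Cauchy--Schwarz inequality, applied to $x_p=\sum_{q\leq p}(x_q-x_{q-1})$, gives $(h_0^{-1})_{pp}\leq\sum_{q\leq p}\rho_q^{-1}$. Since $\log\det(h_0+V)\leq\log\det h_0+\Tr(h_0^{-1}V)$, we conclude that
\begin{equation}
\label{eq:upper}
\log\frac{\det h_\alpha}{N\bar\rho^{\,n}}\leq\log\Big(\frac1N\sum_p\frac{\bar\rho}{\rho_p}\Big)+2\sum_p(\cosh u_p-1)\sum_{q\leq p}\frac{\rho_p}{\rho_q}.
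\end{equation}
The sum over $\alpha$ of the left side is $2(\ent(\ww)-S_0(X))$.

For (a), let $L=\lceil N^{1/3}\rceil$. Take $\theta_p=1/L$ for $p\leq L$ and $\theta_p=0$ otherwise, and take $w_p^2$ proportional to $2^{(L-p)_+}$. For every $p$,
\[
\bar\rho/\rho_p\leq2^{L^2/(2N)}(\sigma_k\sigma_l)^{1/N-\theta_p}=1+O(N^{-1/3}).
\]
The second term in~\eqref{eq:upper} has at most $L$ nonzero summands. In each of them $\cosh u_p-1=O(L^{-2})$ and $\sum_{q\leq p}\rho_p/\rho_q\leq2$. Thus~\eqref{eq:upper} is $O(N^{-1/3})$.

For (b), take $w_p=1$ and $\theta_p$ proportional to $1/p$, so that $\theta_p=O(1/(p\log N))$. Then $\bar\rho/\rho_p=1+O(\theta_p+1/N)$, and the first term in~\eqref{eq:upper} is $O(1/N)$. The second term is $O(\sum_pp\,\theta_p^2)=O(1/\log N)$. Finally,
\[
\|\ww-\bfC\|^2=O\Big(\sum_p(\theta_p-1/N)^2\Big)=O\big((\log N)^{-2}\big).\qedhere
\]
\end{proof}

\section{The unbalanced varieties}
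\label{sec:level}

\subsection{Overview}
Each part of Theorem~\ref{thm:level} compares the volume of $\orbitxG$ with a topological invariant. The topology comes from the following lemma. Lindsey and Menon~\cite{LM} obtain the deformation between the sets $\orbitxG$ from their regularizing flow. We include a short proof.

\begin{lemma}
\label{le:isotopy}
The set $\orbitxG$ is a compact manifold. Its tangent space at $\ww$ is the orthogonal complement in $T_\ww\fiberX$ of $\{\bfa\cdot\ww:a_p=a_p^*\}$. There is a diffeomorphism $\orbitx\to\orbitxG$ that is homotopic in $\fiberX$ to the inclusion of $\orbitx$.
\end{lemma}

\begin{proof}
For self-adjoint $a_p$ we have $\langle d\mu(\mathbf v),\bfa\rangle=2\langle\mathbf v,\bfa\cdot\ww\rangle$. The map $\bfa\mapsto\bfa\cdot\ww$ is injective with values in $T_\ww\fiberX$. So the restriction of $\mu$ to $\fiberX$ is a submersion, with the stated kernel.

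This restriction is also proper. Otherwise there is a sequence in $\fiberX$ with $\mu$ bounded and $\|\ww\|\to\infty$. A limit point of $\ww/\|\ww\|$ is then a nonzero balanced network with product zero. This is impossible: the layers of a balanced network have equal norms, and their product $Y$ satisfies $YY^*=(W_NW_N^*)^N$.

By Ehresmann's theorem, a proper submersion to a vector space is a trivial fiber bundle. The lemma follows.
\end{proof}

In particular, if a continuous map from $\fiberX$ to a compact manifold restricts to a diffeomorphism from $\orbitx$ onto that manifold, then its restriction to $\orbitxG$ is surjective. This follows by considering the degree on each component.

\subsection{Proof of Theorem~\ref{thm:level}}

\begin{proof}[Proof of (a)]
We use a holomorphic volume form, as in the theory of calibrations~\cite{HL}. An orthonormal basis of $\kk^n$ is a complex basis of $\Md^n$. Through~\eqref{eq:action} it identifies each $T_\ww\fiberX$ with $\C^r$, where $r=nd^2$. Let $\Omega$ be the determinant in these coordinates. It is a holomorphic form of top degree on $\fiberX$, hence closed. It restricts on $\orbitx$ to the volume form of $K^n$. By Lemma~\ref{le:isotopy},
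\[
\Big|\int_{\orbitxG}\Omega\Big|=c_d^{\,n}.
\]

In these coordinates the metric is $\re(z^*\mathcal Hz')$, where $\mathcal H$ is Hermitian and positive definite, and $\re\mathcal H=h(\ww)$. The self-adjoint tuples form the subspace $\sqrt{-1}\,\R^r$. By Lemma~\ref{le:isotopy}, $T_\ww\orbitxG=\mathcal H^{-1}\R^r$, so the columns of $\mathcal H^{-1}$ are a basis. On this basis $\Omega$ takes the value $1/\det\mathcal H$, and the Gram matrix is
\[
\re(\mathcal H^{-1})=\mathcal H^{-1}\,h\;\overline{\mathcal H}^{\,-1},
\]
with determinant $\det h/(\det\mathcal H)^2$. Hence the volume element of $\orbitxG$ is $\sqrt{\det h}\,|\Omega|$, and
\[
\vol(\orbitxG)\geq c_d^{\,n}\inf_{\fiberX}\sqrt{\det h}=e^{S_{\min}(X)}.
\]
The explicit bounds follow from Theorems~\ref{thm:main} and~\ref{thm:deficit}.
\end{proof}

\begin{proof}[Proof of (b)]
Let $X=\Sigma=\Lambda^2$. We construct a $1$-Lipschitz retraction of $\fiberX$ onto $\orbitx$. For $\ww\in\fiberX$ put
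\[
Y=\tfrac12(W_1+W_2^T),\qquad Y_-=\tfrac12(W_1-W_2^T).
\]
Then $Y^TY=\Sigma+Y_-^TY_-\succeq\Sigma$. Let $Y\Lambda=QP$ be the polar decomposition. We have $P^2\succeq\Sigma^2$, so $P\succeq\Sigma$ because the square root is operator monotone. For every matrix $A$ of operator norm at most one,
\[
\langle Y-Q\Lambda,\,A\Lambda-Q\Lambda\rangle=\Tr\big((P-\Sigma)(Q^TA-I)\big)\leq0 .
\]
Thus $Q\Lambda$ is the nearest point to $Y$ in the convex set of all such matrices $A\Lambda$. It is therefore a $1$-Lipschitz function of $Y$. The map $\ww\mapsto\sqrt2\,Y$ is also $1$-Lipschitz. Hence $\ww\mapsto(\Lambda Q^T,Q\Lambda)$ is a $1$-Lipschitz map from $\fiberX$ to $\orbitx$, and it fixes $\orbitx$ pointwise. It maps $\orbitxG$ onto $\orbitx$, so $\vol(\orbitxG)\geq\vol(\orbitx)$.
\end{proof}

\begin{proof}[Proof of (c)]
For an invertible matrix $W$ with singular values $s_k$, set
\[
\Pi(W)=\prod_{k<l}\frac{s_k+s_l}2,\qquad g=|\det W|^{1/d},\qquad q=\frac{\|W\|}{\sqrt d}\geq g .
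\]
The numbers $v_k=\log(s_k/g)$ sum to zero. Since $e^{2v}\leq2\cosh2v-1+2v$ and $d\geq2$,
\[
\frac{q^2}{g^2}=\frac1d\sum_ke^{2v_k}\leq1+\sum_k(\cosh2v_k-1)\leq\prod_k\cosh2v_k\leq\prod_k\cosh^{16}\frac{v_k}2 .
\]
The last step uses $\cosh2y\leq\cosh^4y$ twice. On the other hand, Jensen's inequality for $\log\cosh$ gives
\[
\frac{\Pi(W)}{g^m}=\prod_k\prod_l\Big(\cosh\frac{v_k-v_l}2\Big)^{1/2}\geq\prod_k\cosh^{d/2}\frac{v_k}2 .
\]
The hypothesis on $N$ says that $d/16\geq m/N$. Therefore
\begin{equation}
\label{eq:Pi}
\Pi(W)\geq g^m(q/g)^{d/16}\geq g^{mn/N}q^{m/N}.
\end{equation}

On $\orbitxG$ the differences $\|W_p\|^2-\|W_{p+1}\|^2=\Tr G_p$ are constant. So there is a single index $j$ such that $W_j$ has the least norm at every point of $\orbitxG$. Writing $g_p$ and $q_p$ for the values of $g$ and $q$ at $W_p$, we have $q_p\geq q_j\geq g_j$. By~\eqref{eq:Pi},
\begin{equation}
\label{eq:Pi2}
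\prod_{p\neq j}\Pi(W_p)\geq\prod_{p=1}^Ng_p^{mn/N}=|\det X|^{mn/(Nd)}\qquad\text{on }\orbitxG .
\end{equation}

Let $W=UP$ be the polar decomposition. The form $\omega=U^TdU$ satisfies $\omega P+P\omega=U^TdW-dW^TU$. Hence the differential of $W\mapsto U$ has the nonzero singular values $2/(s_k+s_l)$, $k<l$. It follows that the map $\ww\mapsto(U_p)_{p\neq j}\in O_d^n$ has Jacobian at most $\prod_{p\neq j}\Pi(W_p)^{-1}$ on every plane of dimension $nm$.

On $\orbitx$ we have $U_p=Q_pQ_{p-1}^T$, with $Q_0,Q_N$ fixed and $Q_1,\ldots,Q_n\in O_d$ arbitrary. So the map is a diffeomorphism there, and it carries $\orbitxG$ onto $O_d^n$. The area formula and~\eqref{eq:Pi2} give
\[
S(X;\bfG)\geq n\log c_d+\frac{mn}{Nd}\log|\det X|=S_0(X)-\frac m2\log N.\qedhere
\]
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Overview}
The entropy formula of~\cite{MY} becomes a lower bound for all real networks once we subtract $\binom d2\Delta_N$, and no smaller constant will do. For a fixed matrix $X$ and large depth, only the part of the formula that depends on $\det X$ survives as a lower bound.

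\subsection{Entropic regularization and balancedness}
Balanced networks have several variational characterizations. They minimize the $L^2$ norm in each fiber~\cite{LM}. Kotwal and Menon~\cite{KM} showed that the union of the orbits $\orbitx$ over positive definite $X$ is a minimal submanifold, using a calibration in the complex case. By Theorem~\ref{thm:deficit}(a), the individual orbits are not minimal submanifolds of their fibers unless $N=2$ or $X$ is conformal.

It follows that two uses of the entropy as a regularizer must be kept apart. The free energy studied by Chen, Kotwal and Menon~\cite{CKM} is defined from $S(X)$ and presupposes balancedness. The regularizer of~\cite{MSV}, for the orthogonal gauge group of the DLN, is $\ent(\ww)$. When $N\geq3$ and $X$ is not conformal, minimizing it over $\fiberX$ leads away from balancedness, and at large depth the optimal value depends only on $|\det X|$, up to $O(N^{-1/3})$. These statements concern minimization. We have not studied the stochastic dynamics.

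\subsection{Open questions}
We have not determined the constant in the $N^{-1/3}$ law, except for real networks of width two, nor the optimal constant in~\eqref{eq:deficit} over $\C$.

The main remaining question is whether $S(X;\bfG)\geq S(X)$ at every depth. Our examples do not contradict this, because $\orbitxG$ cuts across orbits of different volumes. They do restrict the possible proofs. Every orbit is isotopic to $\orbitx$ within $\fiberX$. By Theorem~\ref{thm:deficit}, an argument that uses only the isotopy class of $\orbitxG$, as ours does at depth two, cannot give this inequality for $N\geq3$. Over $\R$ it must lose at least $\binom d2\Delta_N$ in the worst case.

\end{document}
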